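# The Computational Price of Greedy Regret in Combinatorial Semi-bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Kong, Yang, Chen and Li (2021) proved that Thompson sampling with a greedy oracle has regret $O(\log T/\Delta^2)$ against the offline greedy solution, where $\Delta$ is the smallest margin of a greedy step. Their matching lower bound concerns Thompson sampling alone. We determine how far any efficient algorithm can improve their guarantee. Unless $\mathsf{NP}=\mathsf{RP}$, every consistent polynomial-time learner has regret $\Omega(\log T/\Delta^2)$ on probabilistic maximum coverage with bounded out-degree. This holds even when the greedy solution is optimal and every other action loses a constant. We give a polynomial-time algorithm that matches the lower bound, including its leading constant as the degree grows. In contrast, an exponential-time learner has regret $O(\log T/\Delta)$ on all instances, and regret independent of $\Delta$ on the hard ones. The squared gap is therefore a cost of efficient computation.

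## 1 Introduction

In a combinatorial multi-armed bandit (CMAB) with semi-bandit feedback, a learner repeatedly selects a set of base arms and observes their outcomes. For problems such as probabilistic maximum coverage (PMC), finding the best set is NP-hard even when the means are known. It is then natural to compete with the set that the greedy algorithm would return on the true means. The resulting loss is called *greedy regret* (Lin et al., 2015).

Kong et al. (2021) studied this loss for combinatorial Thompson sampling (CTS). In their model, base arms are grouped into *units*, and an action consists of $K$ units. Let $\Delta_s$ be the smallest margin by which unit $s$ loses a greedy step. Let $\Delta_s^{\max}$ be the largest regret of an action containing $s$, and let $B$ be the Lipschitz constant of the reward. The leading term of their upper bound is
$$
\sum_s \frac{6B^2|s|^2\Delta_s^{\max}}{\Delta_s^2}\,\log T. \tag{1}
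$$
They also gave a PMC instance with four units on which Gaussian CTS pays the squared gap. That instance has only six actions, so it is no obstacle to other algorithms. This leaves open whether a better learner could replace $1/\Delta^2$ by the usual $1/\Delta$.

We show that the answer depends on the learner's running time. Let $S_g$ be the greedy solution, let $\Delta_{s,K}$ be the margin by which $s$ loses the last greedy step, and define
$$
C(\mu)=\sum_{s\notin S_g}\frac{B^2|s|\,\Delta_{s,K}}{2\Delta_s^2}. \tag{2}
$$

Our main result is a lower bound for all efficient learners that are *consistent*, meaning that their regret is at most $\mathrm{poly}(m/\Delta)\,T^\beta$ on every instance with $m$ base arms. Unless $\mathsf{NP}=\mathsf{RP}$, each such learner has regret at least $(1-\beta-\epsilon)(1-3/d)\,C(\mu)\log T$ on infinitely many PMC instances of out-degree $d$ (Theorem 1). The horizon may be any sufficiently large polynomial in the instance size. Under the randomized exponential time hypothesis, it may be as large as $2^{o(K)}$.

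Two upper bounds show that this is the right threshold and that its cause is computational. An efficient algorithm attains the coefficient $C(\mu)$ for every Lipschitz reward (Theorem 2). So (1) can be improved to $C(\mu)\log T$, and this cannot be improved by any further constant factor. An exponential-time algorithm removes the square on every instance (Theorem 3).

## 2 Related Work

Most work on NP-hard CMAB problems uses *approximation regret*, whose benchmark is a fixed fraction of the optimum (Chen et al., 2013). Wang and Chen (2018) showed that CTS can fail with an approximation oracle. After the analysis of Kong et al. (2021), Perrault (2022) proved an approximation regret bound with a single inverse gap for CTS with a class of oracles that includes greedy. That benchmark is weaker, and the bound does not control greedy regret. Recent full-bandit results, such as those of Quinn and Aggarwal (2026), also concern approximation regret.

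The closest lower bounds for general learners are due to Lin et al. (2015) and Tajdini et al. (2024). The former prove an $\Omega(\log T/\Delta^2)$ bound in a model where each pair of a prefix and a new element is a separate unknown arm. The latter prove minimax bounds for a robust greedy benchmark, with an unknown submodular function and full-bandit feedback. Both hide a good solution at the end of a greedy path, and we borrow this idea. Their arguments rely on exponentially many unknown values. Here the reward function is known and only $m$ means are unknown, and Theorem 3 rules out a purely statistical lower bound with a squared gap.

Our proof combines the change of measure of Lai and Robbins (1985) with a variant of Karp's (1972) reduction from satisfiability to clique. For many linear semi-bandits, Cuvelier et al. (2021) showed that the statistically optimal exploration rates can be computed in polynomial time. We show that for greedy regret, efficient learners must explore far beyond the statistically necessary rates.

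Our efficient algorithm follows the pattern of guessing a solution and then verifying it (Karnin, 2016; Lattimore and Szepesvári, 2017). Our exponential-time algorithm adds a greedy stopping rule to action elimination (Even-Dar et al., 2006).

## 3 Setting

We use the model of Kong et al. (2021). The $m$ base arms are partitioned into a collection $\mathcal U$ of $n$ units, each of size at most $d$. An action is a set of $K<n$ units. Outcomes lie in $[0,1]$, are independent across arms and rounds, and have unknown mean vector $\mu$. In round $t$, the learner plays an action $S_t$ and observes every arm in its units. The learner knows the horizon $T$ and the expected reward function $r$.

**Assumption 1 (Lipschitz continuity).** For every set $S$ of at most $K$ units and all $\theta,\theta'\in[0,1]^m$,
$$
|r(S,\theta)-r(S,\theta')|\le B\sum_{s\in S}\sum_{i\in s}|\theta_i-\theta_i'|.
$$

After dividing rewards by $B$, we take $B=1$ from now on.

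Greedy starts from $S_{g,0}=\emptyset$. At step $k$, it selects the new unit $s_{g,k}$ that maximizes $r(S_{g,k-1}\cup\{s\},\mu)$ and adds it to form $S_{g,k}$. We consider instances in which each maximizer is unique, and write $S_g=S_{g,K}$. The greedy regret is
$$
R_g(T)=\mathbb E\sum_{t=1}^T\Delta(S_t),\qquad \Delta(S)=\max\{r(S_g,\mu)-r(S,\mu),0\}.
$$

**Probabilistic maximum coverage.** A PMC instance is a known bipartite graph whose edges are Bernoulli base arms. We call their means *weights*. The edges leaving a left node form a unit, which we identify with that node. The reward is the expected number of right nodes reached:
$$
r(S,\mu)=\sum_{y}\Big(1-\prod_{s\in S:\,(s,y)\text{ is an edge}}(1-\mu_{(s,y)})\Big).
$$
This function is monotone and submodular in $S$, and it satisfies Assumption 1 with $B=1$.

## 4 Algorithm

Algorithm 1 guesses the greedy sequence at moderate confidence and then verifies it at confidence $1-1/T$. It tests a unit outside the guessed solution by playing it in place of the *last* guessed unit. It does so even when the comparison being tested belongs to an earlier step.

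For $T\ge3$ and a rational $\epsilon\in(0,1/30]$, set
$$
\delta=\frac{\epsilon^2}{K\log T},\qquad \Lambda=\Big\lceil d+\log\frac{2n}{\delta}\Big\rceil,\qquad L=\Big\lceil\log T+\frac{\Lambda}{\epsilon^2}\Big\rceil.
$$
Each estimate below is the empirical mean of the fresh samples collected for that estimate.

**Algorithm 1 (Guess and verify).** For phases $\ell=1,2,\dots$, let $\eta=2^{-\ell}$ and $N=2d\Lambda/\eta^2$.

1. Observe every unit $N$ times, using $\lceil n/K\rceil N$ rounds, and form the estimate $\hat\mu$. Set $\hat S_0=\emptyset$.
2. For $k=1,\dots,K$:
   - Choose $\hat s_k\notin\hat S_{k-1}$ to maximize $r(\hat S_{k-1}\cup\{s\},\hat\mu)$, and add it to form $\hat S_k$.
   - For $s\notin\hat S_k$, define $D_{s,k}(\theta)=r(\hat S_k,\theta)-r(\hat S_{k-1}\cup\{s\},\theta)$ and record $\hat\Delta_{s,k}=D_{s,k}(\hat\mu)$.
   - Play an action containing $\hat s_k$ for $K^2N$ rounds, and replace $\hat\mu$ on $\hat s_k$ by the new estimate.
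3. For $s\ne\hat s_1$, let $\hat\Delta_s=\min_{k:s\notin\hat S_k}\hat\Delta_{s,k}$ and $x_s=(1-3\epsilon)\hat\Delta_s$. If some $\hat\Delta_s<2\eta/\epsilon$, go to the next phase.
4. Play $\hat S_K$ for $2K^2dL/\eta^2$ rounds to estimate its units. For each $s\notin\hat S_K$, play $\hat S_{K-1}\cup\{s\}$ for $\lceil |s|L/(2x_s^2)\rceil$ rounds to estimate $s$. Call the resulting vector $\tilde\mu$.
5. If $D_{s,k}(\tilde\mu)\ge x_s+\eta$ for all $k$ and all $s\notin\hat S_k$, accept and play $\hat S_K$ in all remaining rounds. Otherwise reject and go to the next phase.

The algorithm evaluates $r$ only $O(nK\log T)$ times.

## 5 Lower Bound

We first define the gaps and the class of learners.

**Definition 1 (Gaps).** For $s\notin S_{g,k}$, let $\Delta_{s,k}=r(S_{g,k},\mu)-r(S_{g,k-1}\cup\{s\},\mu)$. For $s\neq s_{g,1}$, let $\Delta_s=\min_{k:s\notin S_{g,k}}\Delta_{s,k}$. Set $\Delta=\min\{1,\min_s\Delta_s\}$ and $\Delta_{\max}=\max_S\Delta(S)$, where $S$ ranges over actions.

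**Definition 2 (Learners).** Fix $d$. A randomized PMC learner is *efficient* if its total running time is polynomial in $m$ and $T$. It is *$(A,\beta)$-consistent* if
$$
R_g(T)\le (m/\Delta)^A\,T^\beta
$$
for every $T$ and every PMC instance of out-degree at most $d$ with a unique greedy sequence.

As in the Lai–Robbins bound, consistency excludes learners that simply bet on one action. For fixed $d$, the upper bound of Kong et al. (2021, Theorem 2) has this form for every $\beta>0$ and a suitable $A$.

**The instance.** Let $\varphi$ be a CNF formula with $q$ clauses, each having one to three literals, in which every variable occurs at most three times. Fix an odd $d\ge37$, and take
$$
K=dq+1,\qquad \tau=\frac1{8K^2},\qquad n\ge K^4,\qquad 0<\Delta\le\tau.
$$
Divide the *sites* $1,\dots,K-1$ into $d$ consecutive *blocks* of length $q$. The sites of each block correspond to the clauses of $\varphi$. Site $v$ holds an *anchor* $a_v$ and one *literal unit* for each literal of its clause. One further anchor $a_K$ belongs to no block. We call anchors and literal units *ordinary*. There are at most $4K$ of them, and the rest of the $n$ units are *decoys*.

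Two ordinary units in the same block *conflict* if any of the following holds:

1. They are at the same site.
2. They are at consecutive sites, and exactly one is an anchor.
3. They represent complementary literals.

Each unit has at most nine conflicts. For each conflicting pair, create two right nodes and join both to both units with weight 1. Add private right nodes until every ordinary unit has exactly $(d-1)/2$ edges of weight 1.

The first anchor of a block has at most six conflicts, so it has such a private node. Designate one of them as the *port* of the block, and join every decoy to all $d$ ports. Finally, give each ordinary unit a *tuning edge* to a new private node. Table 1 specifies the remaining weights and completes the definition of $\mu$.

| Unit $s$ | Edges of weight below 1 | $r(\{s\},\mu)$ |
|---|---|---|
| Anchor $a_v$ | One tuning edge of weight $\frac12-(2v-2)\tau$ | $\frac d2-(2v-2)\tau$ |
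| Literal unit at site $v$ | One tuning edge of weight $\frac12-(2v-1)\tau$ | $\frac d2-(2v-1)\tau$ |
| Decoy | $d$ edges of weight $\frac12-\frac\Delta d$ | $\frac d2-\Delta$ |

*Table 1: Weights and singleton values in the hard instance.*

On this instance, greedy selects the $K$ anchors. Every decoy loses the first step by only $\Delta$, but playing it costs about $d/2$ unless the action encodes a satisfying assignment.

Suppose a decoy were slightly better, so that greedy chose it first. It would partly cover the ports and divert greedy from anchors to literals. If $\varphi$ is satisfiable, much smaller changes to the tuning edges can then guide greedy along a satisfying assignment, to an action better than the anchors. These changes are too small to detect cheaply. The learner must therefore find a satisfying assignment or sample every decoy about $d\log T/(2\Delta^2)$ times.

If $\varphi$ is unsatisfiable, this exploration is unnecessary. However, a learner that always skipped it in that case would decide satisfiability.

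In the theorem, rETH is the hypothesis that for some $c>0$, no bounded-error randomized algorithm decides 3-SAT on $p$ variables in time $O(2^{cp})$.

**Theorem 1 (Lower bound).** Fix an odd $d\ge37$, and constants $A\ge1$, $\beta\ge0$ and $\epsilon>0$ with $\beta+\epsilon<1$. Let $n$, $1/\Delta$ and $T$ be integer functions of $K$, computable in time polynomial in $K$, such that
$$
n\ge K^4,\qquad 1/\Delta\ge8K^2,\qquad T\ge(n/\Delta)^{50A/\epsilon}.
$$
Put $H=nd^2/(4\Delta^2)$, and assume one of the following:

- $\mathsf{NP}\ne\mathsf{RP}$ and $T=K^{O(1)}$;
- rETH holds and $T=2^{o(K)}$.

For every efficient $(A,\beta)$-consistent learner, there are infinitely many $K$ for which some PMC instance with parameters $(n,K,d,\Delta)$ has both properties below.

**(a)** The greedy solution is optimal, and every other action has $1\le\Delta(S)\le Kd/2$. Moreover, $C(\mu)\le H$.

**(b)** The learner's regret satisfies
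$$
R_g(T)\ \ge\ (1-\beta-\epsilon)\Big(1-\frac3d\Big)\frac{nd^2\log T}{4\Delta^2}\ \ge\ (1-\beta-\epsilon)\Big(1-\frac3d\Big)C(\mu)\log T.
$$

The proof is in Appendix B. By (a), greedy regret equals ordinary regret on these instances. The learner may inspect the whole graph and need not use a greedy oracle.

## 6 Upper Bound

**Theorem 2 (Upper bound).** Under Assumption 1, Algorithm 1 satisfies
$$
R_g(T)\le(1+10\epsilon)\,C(\mu)\log T+O\!\left(\frac{\Lambda}{\epsilon^2}\left[C(\mu)+\Big(\frac nK+K^3\Big)\frac{d\,\Delta_{\max}}{\Delta^2}\right]+n\Delta_{\max}\right),
$$
where $\Lambda=O(d+\log(n/\epsilon)+\log\log T)$ and the implied constants are universal.

Taking $\epsilon$ of order $(\log T)^{-1/4}$ gives $\limsup_T R_g(T)/\log T\le C(\mu)$. We sketch the proof in Section 6.2 and give it in full in Appendix C.

### 6.1 Discussions

**Tightness of the constant.** Theorems 1 and 2 meet on the same instances and at the same finite horizons. For fixed $\epsilon$, Algorithm 1 is efficient on PMC. Since $\Delta_{\max}\le m$, it is also $(A,\beta)$-consistent for every $\beta>0$ and a suitable $A$.

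On the instances of Theorem 1, we have $n\ge K^4$ and $\Delta_{\max}\le Kd/2$, so the remainder in Theorem 2 is $O(\Lambda H/\epsilon^2)$. Once $K$ is large and $T$ exceeds a power of $n$ depending only on $\epsilon$, it follows that
$$
R_g(T)\le(1+11\epsilon)\frac{nd^2\log T}{4\Delta^2}.
$$
The ratio of the two bounds tends to 1 as $\beta,\epsilon\to0$ and $d\to\infty$. Thus the constant $1/2$ in (2) is the best possible in a guarantee for all instances. Particular instances, such as those with low-variance arms, may admit smaller regret.

**Comparison with Kong et al. (2021).** Each term of (2) is smaller than the corresponding coefficient in (1) by the factor $12|s|\Delta_s^{\max}/\Delta_{s,K}\ge12|s|$. Units of $S_g$ do not contribute, and the remainder is polynomial rather than exponential in the unit size. These improvements use a different algorithm, which knows $T$. We do not claim them for CTS.

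**Comparison with multiple-play MAB.** For singleton units and additive rewards, every $s\notin S_g$ has $\Delta_s=\Delta_{s,K}$. Then $C(\mu)=\sum_{s\notin S_g}1/(2\Delta_{s,K})$. This is the optimal coefficient of Komiyama et al. (2015), with each divergence replaced by its Pinsker bound.

### 6.2 Proof Sketch

A guess needs failure probability only $\delta$, so its cost scales with $\Lambda$ rather than $\log T$. If the guess is right, playing it costs nothing, and its units can be estimated almost exactly. Each greedy comparison then depends on just one uncertain unit $s$.

The $\ell_1$ error on $s$ falls below $\Delta_s$, at confidence $1-1/T$, after about $|s|\log T/(2\Delta_s^2)$ samples. Each sample costs exactly $\Delta_{s,K}$. Summing over units gives (2).

### 6.3 Extension to Unbounded Computation

A learner that can enumerate all actions has a second way to avoid regret. It can discard poor actions without deciding whether greedy would have chosen them.

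**Theorem 3 (Unbounded computation).** Under Assumption 1, there is a learner with
$$
R_g(T)=O\!\left(nK^2d\,\big(d+\log(nT)\big)\Big(\Delta_{\max}+\frac1\Delta\Big)\right).
$$
If every action other than $S_g$ has $\Delta(S)\ge1$, the same learner satisfies this bound without the term $1/\Delta$. On PMC, its running time is $n^K\mathrm{poly}(m,T)$.

The proof is in Appendix D. This learner is consistent, yet its regret bound on the instances of Theorem 1 does not depend on $\Delta$. So efficiency cannot be dropped from Theorem 1.

An upper limit on the horizon is also necessary. An efficient learner can run this algorithm whenever $T\ge n^K$, and Algorithm 1 otherwise. For polynomial $n$, the barrier therefore persists through horizons $2^{o(K)}$ under rETH and disappears by horizon $2^{O(K\log K)}$.

## 7 Conclusion

The $\log T/\Delta^2$ greedy regret found for Thompson sampling is shared by every efficient consistent learner, unless $\mathsf{NP}=\mathsf{RP}$. Its coefficient can be reduced to $C(\mu)$, but not uniformly to any smaller multiple of $C(\mu)$. Exponential computation removes the squared gap.

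Our lower bound uses alternative instances whose gaps are as small as $\Delta/n^2$. It therefore does not cover a learner that is told $\Delta$ and may fail on instances with smaller gaps. The optimal regret under that promise remains open.

## References

- W. Chen, Y. Wang and Y. Yuan (2013). Combinatorial multi-armed bandit: General framework and applications. *ICML*.
- T. Cuvelier, R. Combes and E. Gourdin (2021). Asymptotically optimal strategies for combinatorial semi-bandits in polynomial time. arXiv:2102.07254.
- E. Even-Dar, S. Mannor and Y. Mansour (2006). Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. *JMLR* 7.
- R. Impagliazzo, R. Paturi and F. Zane (2001). Which problems have strongly exponential complexity? *JCSS* 63.
- Z. Karnin (2016). Verification based solution for structured MAB problems. *NeurIPS*.
- R. Karp (1972). Reducibility among combinatorial problems. *Complexity of Computer Computations*.
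- E. Kaufmann, O. Cappé and A. Garivier (2016). On the complexity of best-arm identification in multi-armed bandit models. *JMLR* 17.
- K. Ko (1982). Some observations on the probabilistic algorithms and NP-hard problems. *Information Processing Letters* 14.
- J. Komiyama, J. Honda and H. Nakagawa (2015). Optimal regret analysis of Thompson sampling in stochastic multi-armed bandit problem with multiple plays. *ICML*.
- F. Kong, Y. Yang, W. Chen and S. Li (2021). The hardness analysis of Thompson sampling for combinatorial semi-bandits with greedy oracle. *NeurIPS*. arXiv:2111.04295.
- T. L. Lai and H. Robbins (1985). Asymptotically efficient adaptive allocation rules. *Advances in Applied Mathematics* 6.
- T. Lattimore and C. Szepesvári (2017). The end of optimism? An asymptotic analysis of finite-armed linear bandits. *AISTATS*.
- T. Lin, J. Li and W. Chen (2015). Stochastic online greedy learning with semi-bandit feedbacks. *NeurIPS*.
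- P. Perrault (2022). When combinatorial Thompson sampling meets approximation regret. *NeurIPS*. arXiv:2302.11182.
- C. J. Quinn and V. Aggarwal (2026). Approximation regret for combinatorial bandits via feasible linearizations. arXiv:2612.26992.
- A. Tajdini, L. Jain and K. Jamieson (2024). Nearly minimax optimal submodular maximization with bandit feedback. *NeurIPS*. arXiv:2310.18465.
- C. Tovey (1984). A simplified NP-complete satisfiability problem. *Discrete Applied Mathematics* 8.
- S. Wang and W. Chen (2018). Thompson sampling for combinatorial semi-bandits. *ICML*.

## A Notations

Logarithms are natural, and $\mathrm{kl}(x,y)$ is the divergence between Bernoulli distributions with means $x$ and $y$. The *error* of an estimate $\theta$ on a unit $s$ is $\sum_{i\in s}|\theta_i-\mu_i|$.

For the instance of Section 5, let $e(O)$ count the conflicting pairs in a set $O$ of ordinary units. Each such pair shares exactly two right nodes, and no right node meets three ordinary units. Hence
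$$
r(O,\mu)=\sum_{s\in O}r(\{s\},\mu)-2e(O). \tag{3}
$$

An action *solves* $\varphi$ if its intersection with some block consists of $q$ literal units with no conflicts. These units give one literal from each clause and contain no complementary pair. Thus a solving action certifies that $\varphi$ is satisfiable, and it can be recognized in polynomial time.

## B Proof of Theorem 1

Put $\kappa=\epsilon/10$ and $V=(1-3/d)H\log T$. Throughout, $K$ is sufficiently large in terms of the fixed constants.

If $\varphi$ is unsatisfiable, no action solves it. Lemmas 1 and 2 below then show that its instance has property (a). Suppose the theorem fails for some learner. Then for every sufficiently large unsatisfiable $\varphi$,
$$
R_g(T)<(1-\beta-10\kappa)V. \tag{4}
$$
For satisfiable $\varphi$, Lemma 4 shows that either the learner plays a solving action with probability at least $\kappa$, or
$$
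R_g(T)\ge(1-\beta-7\kappa)V. \tag{5}
$$

We use this difference to decide satisfiability. Given $\varphi$, construct the instance $\mu$, which requires no satisfying assignment. Simulate $T^2$ independent runs of the learner, and compute $\sum_t\Delta(S_t)$ in each. Choose a rational threshold between $(1-\beta-9\kappa)V$ and $(1-\beta-8\kappa)V$. Answer "satisfiable" if some run contains a solving action or the average regret exceeds the threshold.

The regret of one run lies in $[0,TKd/2]$, so the average has standard deviation at most $Kd/4$. Also $\kappa V\ge Kd$ for large $K$. By Chebyshev's inequality, the average differs from $R_g(T)$ by less than $\kappa V$ with probability at least $15/16$. This gives the correct answer in cases (4) and (5). In the remaining case, all runs miss a solving action with probability at most $e^{-\kappa T^2}$.

The rational Bernoulli variables can be simulated from fair bits with total variation error at most $1/100$ overall. Since $m$ and $1/\Delta$ are at most $T$, we obtain a bounded-error algorithm with running time $T^{O(1)}$.

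Satisfiability for our class of formulas is NP-complete (Tovey, 1984). The reduction gives each occurrence of a variable its own copy and links the copies by a cycle of implications. It turns a 3-CNF formula with $c$ clauses into one with $q\le4c$ clauses.

If $T=K^{O(1)}$, we obtain $\mathsf{NP}\subseteq\mathsf{BPP}$, which implies $\mathsf{NP}=\mathsf{RP}$ (Ko, 1982). If $T=2^{o(K)}$, then $K=dq+1$ gives a randomized $2^{o(c)}$-time algorithm for 3-SAT. The sparsification lemma (Impagliazzo et al., 2001) shows that rETH excludes such an algorithm. Both cases contradict the assumptions. ∎

### B.1 Technical Lemmas

We repeatedly use the fact that a unit's marginal gain is at most its singleton value. Under $\mu$, all ordinary singleton values lie in $[d/2-1/4,\,d/2]$.

**Lemma 1.** Under $\mu$, greedy selects $a_1,\dots,a_K$ in this order, and its smallest gap is $\Delta$. Moreover, $Kd/2-1/8\le r(S_g,\mu)\le Kd/2$ and $C(\mu)\le H$.

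*Proof.* Suppose $a_1,\dots,a_{k-1}$ have been selected. Anchors do not conflict with one another, so $a_k$ gains its full singleton value. Its competitors are as follows.

- Later anchors, and literal units at sites $v\ge k$, have singleton values smaller by at least $\tau$.
- A literal unit at a site $v<k$ conflicts with $a_v$, so it gains at most $d/2-2$.
- A decoy loses step 1 by exactly $\Delta$. At later steps, $a_1$ covers one port, so the decoy gains at most $(d-1)/2$.

This proves the first claim. Equation (3) gives $r(S_g,\mu)=Kd/2-K(K-1)\tau$, which lies in the stated range. By monotonicity, $\Delta_{s,K}\le r(S_g,\mu)-r(S_{g,K-1},\mu)\le d/2$. Each term of (2) is therefore at most $d^2/(4\Delta^2)$. ∎

**Lemma 2.** Let $S\ne S_g$ be an action that does not solve $\varphi$ and contains $j$ decoys. Under $\mu$,
$$
\Delta(S)\ge\max\{1,\ j(d-3)/2\}.
$$

*Proof.* Let $O$ be the set of ordinary units in $S$, and let $O_h$ be its part in block $h$. Call the block *altered* if $O_h$ is not exactly the set of its $q$ anchors.

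For an unaltered block, $2e(O_h)+q-|O_h|=0$. For an altered block, we claim that
$$
2e(O_h)+q-|O_h|\ge1. \tag{6}
$$
This is immediate if $|O_h|<q$. If $|O_h|>q$, conflicts within sites give $e(O_h)\ge|O_h|-q$, which implies (6). Finally, suppose $|O_h|=q$ and $e(O_h)=0$. Then $O_h$ has one unit at each site. By the second conflict rule, these units are all anchors or all literals. The first possibility is excluded because the block is altered, and the second because $S$ does not solve $\varphi$. So $e(O_h)\ge1$, proving (6).

Let $z$ be the number of altered blocks. The only ordinary unit outside the blocks is $a_K$, so $\sum_h|O_h|\ge K-j-1=dq-j$. Summing over blocks gives
$$
2e(O)+j\ge z. \tag{7}
$$
The port of each unaltered block is covered by $O$ with probability 1. The decoys together therefore add at most $z$ to the reward. By (3) and (7),
$$
r(S,\mu)\le(K-j)\frac d2-2e(O)+z\le(K-j)\frac d2+j.
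$$
For $j\ge1$, Lemma 1 now gives $\Delta(S)\ge j(d/2-1)-1/8\ge j(d-3)/2\ge1$.

For $j=0$, the condition $S\ne S_g$ forces $z\ge1$. Then (7) gives $e(O)\ge1$, and (3) gives $\Delta(S)\ge2-1/8$. ∎

For the next two lemmas, suppose $\varphi$ is satisfiable. Fix a satisfying assignment, and choose at each site $v$ a unit $b_v$ representing a true literal. Put $\gamma=\Delta/n^2$. For each decoy $c$, define $\mu^c$ from $\mu$ by two changes:

- Set every edge of $c$ to weight $1/2+\gamma/d$.
- Increase the tuning edge of every $b_v$ by $\gamma$.

**Lemma 3.** Under $\mu^c$, greedy selects $c,b_1,\dots,b_{K-1}$ in this order, with all gaps at least $\gamma$. Its reward exceeds that of $\{a_1,\dots,a_K\}$ by at least $\Delta$.

*Proof.* The singleton value of $c$ is $d/2+\gamma$, and all other singleton values are at most $d/2$. This settles the first step.

Suppose $c,b_1,\dots,b_{v-1}$ have been selected. The unit $b_v$ shares no right node with them, so its gain is
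$$
d/2-(2v-1)\tau+\gamma\ \ge\ d/2-1/4.
$$
Every competitor gains at least $\gamma$ less:

- Other literal units at site $v$ have singleton values smaller by $\gamma$.
- Units at later sites, and $a_K$, have singleton values at most $d/2-2v\tau$.
- An unselected unit at an earlier site conflicts with the literal selected there, so it gains at most $d/2-2$.
- If $v$ begins a block, then $c$ covers the port of $a_v$ with probability above $1/2$. Otherwise $a_v$ conflicts with $b_{v-1}$. In both cases $a_v$ gains at most $d/2-1/2$.
- Every other decoy gains at most $d/4$.

The greedy reward is thus $Kd/2-(K-1)^2\tau+K\gamma$. The anchors still have reward $Kd/2-K(K-1)\tau$. The difference is at least $(K-1)\tau\ge\Delta$. ∎

**Lemma 4.** Run an $(A,\beta)$-consistent learner on $\mu$, with the parameters of Theorem 1. Either it plays a solving action with probability at least $\kappa$, or (5) holds.

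*Proof.* Let $R$ be its regret under $\mu$. Suppose the probability of playing a solving action is below $\kappa$. We may also assume $R\le H\log T$, since otherwise (5) already holds.

Stop the interaction when a solving action is selected, before its feedback is shown, or after $T$ rounds. Let $N_s$ count the completed rounds containing $s$. Let $\mathcal E$ be the event that no solving action is selected and the anchor action is played at least $T/2$ times.

*Probabilities of $\mathcal E$.* Fix a decoy $c$. The vectors $\mu$ and $\mu^c$ are on the same graph, both have gaps at least $\gamma$, and $m\le n^2$. Consistency bounds the regret under each by $\bar R=(n^4/\Delta)^AT^\beta$. Since $T^\kappa\ge(n/\Delta)^{5A}$ and $1-\beta-\kappa\ge\kappa$,
$$
\frac{2\bar R}{\Delta T}\le T^{-(1-\beta-\kappa)}\le\kappa.
$$
Under $\mu$, a run outside $\mathcal E$ with no solving action has regret at least $T/2$, by Lemma 2. Under $\mu^c$, a run in $\mathcal E$ has regret at least $\Delta T/2$, by Lemma 3. Markov's inequality gives
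$$
\mathbb P_\mu(\mathcal E)\ge1-2\kappa,\qquad \mathbb P_{\mu^c}(\mathcal E)\le T^{-(1-\beta-\kappa)}. \tag{8}
$$

*Information from the tuning edges.* All tuning weights lie in $[1/4,1/2]$. By (10), one observation of a changed tuning edge has divergence at most $3\gamma^2$. A round observes at most $K$ such edges, and the anchor action observes none. By Lemma 2, the expected number of other completed rounds under $\mu$ is at most $R$. These edges therefore contribute total divergence at most
$$
3K\gamma^2R\le\frac{3Kd^2}{4n^3}\log T\le\kappa\log T.
$$

*Information from the decoy.* Again by (10), one observation of $c$ has divergence
$$
d\,\mathrm{kl}\Big(\frac12-\frac\Delta d,\frac12+\frac\gamma d\Big)\le\frac{2(\Delta+\gamma)^2}{d(1-4\Delta^2/d^2)}\le\frac{2\Delta^2}{(1-\kappa)d},
$$
where the last inequality holds for large $K$.

No other edge differs between the two instances. Lemma 7 and (8) give
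$$
\frac{2\Delta^2}{(1-\kappa)d}\,\mathbb E_\mu[N_c]+\kappa\log T\ge(1-2\kappa)(1-\beta-\kappa)\log T-\log2.
$$
Using $\log2\le\kappa\log T$, we conclude that
$$
\mathbb E_\mu[N_c]\ge(1-\beta-6\kappa)\frac{d\log T}{2\Delta^2}.
$$
There are at least $n-4K\ge(1-\kappa)n$ decoys. No completed round plays a solving action, so Lemma 2 gives
$$
R\ge\frac{d-3}{2}\sum_c\mathbb E_\mu[N_c]\ge(1-\beta-7\kappa)\frac{nd(d-3)}{4\Delta^2}\log T.
$$
This is (5). ∎

## C Proof of Theorem 2

For the analysis, let the phases continue past round $T$ if necessary, and charge an accepted action for $T$ further rounds. This can only increase regret. We refer to steps 1–3 as the *guess* and steps 4–5 as the *verification*.

Call a guess *accurate* if every estimate in step 1 has error at most $\eta/2$ and every estimate in step 2 has error at most $\eta/(2K)$. Call a phase *bad* if its guess is inaccurate, or if it runs a verification that rejects. By Lemma 5 below, each phase is bad with probability at most $2\delta\le1/8$, conditionally on the earlier phases.

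Let $\ell_*$ be the first index with $2^{-\ell_*}\le\epsilon\Delta/4$. By the same lemma, every phase $\ell\ge\ell_*$ that is not bad accepts. Let $p_\ell$ be the probability that phase $\ell$ starts. Then $p_\ell\le8^{-(\ell-\ell_*)}$ for $\ell\ge\ell_*$, and so
$$
W:=\sum_{\ell\ge1}p_\ell4^\ell\le\frac73\,4^{\ell_*}\le\frac{150}{\epsilon^2\Delta^2}.
$$
We divide the regret into four parts.

**Guesses.** The guess in phase $\ell$ takes $2(\lceil n/K\rceil+K^3)d\Lambda4^\ell$ rounds. The expected regret of all guesses is at most $2(\lceil n/K\rceil+K^3)d\Lambda\Delta_{\max}W$.

**Verifications in bad phases.** Whenever a verification starts, $x_s\ge\eta$ for all $s\neq\hat s_1$. It therefore takes at most $(2K^2+n)dL4^\ell$ rounds. Since $\delta L\le3\Lambda/K$, the expected contribution is at most $6(2K+n/K)d\Lambda\Delta_{\max}W$.

**Wrong acceptances.** By Lemma 5, each phase accepts a wrong sequence with conditional probability at most $1/T$. This contributes at most $\Delta_{\max}W$.

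**Verification in a phase that is not bad.** Such a verification accepts, so it occurs at most once. Its guess is the greedy sequence, and $\Delta_s\le\hat\Delta_s+2\eta\le(1+\epsilon)\hat\Delta_s$. Playing $\hat S_K$ costs nothing, while playing $\hat S_{K-1}\cup\{s\}$ costs $\Delta_{s,K}$. The regret is therefore
$$
\sum_{s\notin S_g}\Big\lceil\frac{|s|L}{2x_s^2}\Big\rceil\Delta_{s,K}\le\Big(\frac{1+\epsilon}{1-3\epsilon}\Big)^2C(\mu)L+n\Delta_{\max}.
$$
For $\epsilon\le1/30$, the squared factor is at most $1+10\epsilon$. Adding the four parts and using $L\le\log T+2\Lambda/\epsilon^2$ proves the theorem. ∎

### C.1 Technical Lemma

**Lemma 5.** In every phase, conditionally on the earlier phases, the following hold.

1. The guess is accurate with probability at least $1-\delta$.
2. An accurate guess that passes step 3 is the greedy sequence and satisfies $|\hat\Delta_s-\Delta_s|\le2\eta$. If $\eta\le\epsilon\Delta/4$, every accurate guess passes step 3.
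3. A verification accepts a wrong sequence with probability at most $1/T$. It rejects an accurate guess with probability at most $\delta$.

*Proof.* By Lemma 6, each of the $n+K$ estimates in a guess violates its error bound with probability at most $2^de^{-\Lambda}\le\delta/(2n)$. This proves part 1.

For an accurate guess, every reward evaluated in step 2 is within $(K-1)\eta/(2K)+\eta/2\le\eta$ of its true value. Hence $|\hat\Delta_{s,k}-D_{s,k}(\mu)|\le2\eta$. Passing step 3 then implies that every $D_{s,k}(\mu)$ is positive. The sequence is therefore the greedy one, and $D_{s,k}(\mu)=\Delta_{s,k}$.

If $\eta\le\epsilon\Delta/4$, then $2\eta<\Delta$. Induction on $k$ shows that an accurate guess selects $s_{g,k}$ at every step. Its gaps are at least $\Delta-2\eta\ge\Delta/2\ge2\eta/\epsilon$. This proves part 2.

For part 3, condition on the guess. Except with probability $K2^de^{-L}$, the estimate $\tilde\mu$ has error at most $\eta/(2K)$ on every unit of $\hat S_K$. Let $\xi_s$ be its error on $s$ when $s\notin\hat S_K$, and set $\xi_s=0$ otherwise. Outside the exceptional event,
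$$
|D_{s,k}(\tilde\mu)-D_{s,k}(\mu)|\le\eta+\xi_s. \tag{9}
$$

Suppose the sequence first differs from greedy at step $k$. Then $s=s_{g,k}$ has $D_{s,k}(\mu)<0$. By (9), acceptance requires $\xi_s>x_s$, which has probability at most $2^de^{-L}$. The total probability of acceptance is at most $(K+1)2^de^{-L}\le1/T$.

Now suppose the guess is accurate. By Lemma 6, each event $\xi_s>\epsilon x_s$ has probability at most $2^de^{-\epsilon^2L}\le\delta/(2n)$. If none occurs and (9) holds, then
$$
D_{s,k}(\tilde\mu)\ge\hat\Delta_s-3\eta-\epsilon\hat\Delta_s\ge x_s+\eta,
$$
because $4\eta\le2\epsilon\hat\Delta_s$. The verification then accepts. A union bound gives rejection probability at most $\delta$. ∎

## D Proof of Theorem 3

Let $L_0=\lceil d+\log(nT^2)\rceil$, and let $\mathcal A_1$ contain all actions. In phase $\ell$, put $\eta_\ell=2^{-\ell}$ and $N_\ell=K^2dL_04^\ell$. Let $U_\ell$ be the set of units appearing in actions of $\mathcal A_\ell$. The learner proceeds as follows.

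1. For each $s\in U_\ell$, play an action of $\mathcal A_\ell$ containing $s$ for $N_\ell$ rounds. Use these samples to form $\hat\mu$ on $s$.
2. Let $\mathcal A_{\ell+1}$ contain the actions of $\mathcal A_\ell$ whose estimated reward is within $6\eta_\ell$ of the largest estimate in $\mathcal A_\ell$.
3. Run greedy on $U_\ell$ with input $\hat\mu$. Commit to its output if that action belongs to $\mathcal A_{\ell+1}$ and every greedy choice beats all its competitors by more than $2\eta_\ell$.

At most $T$ phases start. By Lemma 6, with probability at least $1-1/T$, every estimate in every phase $\ell$ has error at most $\eta_\ell/K$. The complementary event contributes at most $\Delta_{\max}$ to regret. From now on, assume the estimates are accurate, so every evaluated reward is within $\eta_\ell$ of its true value.

Write $G(S)=\max_{S'}r(S',\mu)-r(S,\mu)$, with the maximum over actions. An optimal action is never eliminated. Consequently,
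$$
S\in\mathcal A_{\ell+1}\ \Rightarrow\ G(S)\le8\eta_\ell,\qquad S\in\mathcal A_\ell\setminus\mathcal A_{\ell+1}\ \Rightarrow\ G(S)>4\eta_\ell.
$$

We first show that committing causes no regret. Suppose the learner commits to $S$ in phase $\ell$. If $S_g\in\mathcal A_\ell$, all greedy units belong to $U_\ell$, and the margin condition forces $S=S_g$ by induction on the steps. Otherwise $S_g$ was eliminated earlier, so $G(S_g)>4\eta_{\ell-1}=8\eta_\ell\ge G(S)$. In both cases $\Delta(S)=0$.

Let $\ell_0$ be the first index with $4\eta_{\ell_0}<\Delta$, and suppose this phase is completed. If $S_g\in\mathcal A_{\ell_0+1}$, step 3 returns $S_g$ with margins at least $\Delta-2\eta_{\ell_0}>2\eta_{\ell_0}$, and the learner commits. Otherwise $G(S_g)>4\eta_{\ell_0}=8\eta_{\ell_0+1}$, so every action of $\mathcal A_{\ell_0+2}$ is better than $S_g$. In either case, no regret occurs after phase $\ell_0+1$.

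A round in phase $\ell\ge2$ costs at most $8\eta_{\ell-1}$. Since $2^{\ell_0}\le8/\Delta$, the total regret is at most
$$
nN_1\Delta_{\max}+\sum_{\ell=2}^{\ell_0+1}8nN_\ell\eta_{\ell-1}=O\big(nK^2dL_0(\Delta_{\max}+1/\Delta)\big).
$$
If every other action loses at least 1 to $S_g$, only $S_g$ can survive phase 4. The sum then stops at $\ell=4$, and $\Delta_{\max}\ge1$ gives the second bound. Each phase enumerates at most $n^K$ actions, which gives the running time. ∎

## E Technical Lemmas

**Lemma 6 (Concentration).** The empirical mean of $N$ fresh observations of a unit $s$ has error at least $x$ with probability at most $2^{|s|}\exp(-2Nx^2/|s|)$.

*Proof.* The error is the maximum of $\sum_{i\in s}\sigma_i(\hat\mu_i-\mu_i)$ over sign vectors $\sigma$. Each such sum consists of $N|s|$ independent centered variables with ranges of length at most $1/N$. Apply Hoeffding's inequality and a union bound. ∎

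**Lemma 7 (Change of measure; cf. Kaufmann et al., 2016, Lemma 1).** Run a learner under Bernoulli mean vectors $\mu$ and $\mu'$ until a bounded stopping time. Let $N_s$ count the observations of unit $s$. For every event $\mathcal E$ determined by the stopped history,
$$
\sum_s\mathbb E_\mu[N_s]\sum_{i\in s}\mathrm{kl}(\mu_i,\mu'_i)\ \ge\ \mathbb P_\mu(\mathcal E)\log\frac1{\mathbb P_{\mu'}(\mathcal E)}-\log2.
$$
Moreover, for $0<x\le y<1$,
$$
\mathrm{kl}(x,y)\le\frac{(y-x)^2}{2\min_{u\in[x,y]}u(1-u)}. \tag{10}
$$

*Proof.* By the chain rule, the left side of the first inequality is the divergence between the laws of the stopped histories. By data processing, it is at least $\mathrm{kl}(\mathbb P_\mu(\mathcal E),\mathbb P_{\mu'}(\mathcal E))$. The inequality follows because binary entropy is at most $\log2$. For (10), use $\mathrm{kl}(x,y)=\int_x^y\frac{u-x}{u(1-u)}\,du$. ∎
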